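\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}

\title{Degree centrality and root finding through birth times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a network grow by adding vertices with $m\ge1$ edges each, every edge choosing its endpoint with probability proportional to a function $f$ of the degree. Banerjee and Huang bounded the number of highest degree vertices needed to capture the root with probability $1-\ep$ when $\sum_i f(i)^{-2}<\infty$. For trees with $f(i)=O(\sqrt i)$, they located the root in a small ball around a vertex of maximal degree. We derive all three of their main theorems from one elementary estimate on the birth times in the continuous time embedding. No limit theorem for branching processes is used. The shorter argument needs fewer hypotheses, and in the persistent regime it gives the size of the confidence set up to a constant factor, for every $m$, whenever a Malthusian rate exists.
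\end{abstract}

\section{Introduction}

In a network that grows by preferential attachment, old vertices tend to have large degrees. An observer who sees the unlabeled network once, and wants to find its first vertex, may therefore list the vertices of largest degree. How long must the list be? Banerjee and Huang \cite{BH23} studied this question for general attachment functions, using a substantial part of the theory of continuous time branching processes. This article gives a short and self-contained proof of their results.

\subsection{Model definition}

Fix an integer $m\ge1$ and an attachment function $f:\mathbb N\to(0,\infty)$. The graph $\GG_1$ consists of the \emph{root} $v_0$ and a vertex $v_1$, joined by $m$ edges. For $n\ge2$, we obtain $\GG_n$ from $\GG_{n-1}$ by adding a vertex $v_n$ with $m$ edges. These choose their endpoints among $v_0,\dots,v_{n-1}$ one after another, and a vertex of current degree $d$ is chosen with probability proportional to $f(d)$.

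\subsection{Degree centrality, persistence and root finding}

Confidence sets for the root whose size does not grow with the network were constructed by Bubeck, Devroye and Lugosi \cite{BDL17} for uniform and linear attachment trees, and by Banerjee and Bhamidi \cite{BB22} for general attachment trees. Whether degrees alone can produce such sets is tied to \emph{persistence}, the eventual fixation of the vertices of largest degree. Following Dereich and M\"orters \cite{DM09} and Galashin \cite{Gal16}, it was shown in \cite{BB21} that, under regularity assumptions, persistence holds exactly when $\sum_i f(i)^{-2}<\infty$. For trees, Iyer \cite{Iye24} proved this under weaker assumptions by a direct comparison of hitting times. Some growth condition is necessary \cite{Iye26}.

The quantitative theory is due to Banerjee and Huang \cite{BH23}. For $m=1$ and $f(i)=i$, their bound $\ep^{-2+o(1)}$ can also be understood from the explicit laws of the limiting degrees. This is explained by Contat, Curien, Lacroix, Lasalle and Rivoirard \cite{CCLLR23}, who reach $\ep^{-1+o(1)}$ by also using adjacency. We know of no other proof of the results of \cite{BH23} in their full generality.

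\subsection{Our contribution}

The proofs in \cite{BH23} treat linear attachment, general trees and general $m>1$ separately. They use the limit theorem for branching processes with a rate of convergence \cite{BB22}, a left tail bound for the limit based on \cite{Liu01}, moment bounds from \cite{MR19}, and concentration and moderate deviation estimates from \cite{BB21}.

We use none of these. The branching process input is replaced by Lemma \ref{birth}, whose proof is a one-page computation valid for all $m$. The three cases of the persistent regime then follow from a single upper bound and a single lower bound, and the same lemma drives the non-persistent regime. Section \ref{outline} lists the ideas taken from earlier work.

\medskip\noindent\textbf{Notation.}
The positive constants $C,c$ may change at each occurrence. They may depend on $f$, $m$ and parameters that have been fixed, but not on running variables such as $n,K,\ep$. We write $x\asymp y$ for $cy\le x\le Cy$, and $\|\cdot\|_p$ for the $L^p$ norm. Put
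\[
\Phi_l(k):=\sum_{j=m}^{k-1}\frac1{f(j)^l},\qquad k\ge m,\quad l=1,2,
\]
interpolate linearly between integers, and let $\KK:=\Phi_2\circ\Phi_1^{-1}$.

Besides the inequalities of Doob and Paley--Zygmund, we use two textbook facts.
\begin{itemize}
\item \emph{Burkholder's inequality} \cite{Bur73}, combined with Minkowski's: for $p\ge2$ and martingale differences $d_i$, we have $\|\sum_i d_i\|_p^2\le C_p\sum_i\|d_i\|_p^2$.
\item \emph{Harris' inequality} \cite{Har60,EPW67}: if $\mathcal A$ is an increasing and $\mathcal B$ a decreasing event in countably many independent real random variables, then $\PP(\mathcal A\cap\mathcal B)\le\PP(\mathcal A)\PP(\mathcal B)$.
\end{itemize}

\subsection{Assumptions on attachment functions}

Define
\[
\hat\mu(\theta):=\sum_{k\ge m}\prod_{j=m}^{k}\frac{f(j)}{\theta+f(j)},\qquad
\underline\lambda:=\inf\{\theta>0:\hat\mu(\theta)<\infty\}.
\]
The first assumption below is always in force. The second is made only where stated.
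\begin{itemize}
\item[(A1)] $f(i)\to\infty$, and $f(i)\le C_fi$ for all $i\ge m$ and some constant $C_f$.
\item[(A2)] $\lim_{\theta\downarrow\underline\lambda}\hat\mu(\theta)>m$.
\end{itemize}
Under (A2) there is a unique $\lambda^*>\underline\lambda$ with $\hat\mu(\lambda^*)=m$, which we call the \emph{Malthusian rate}. For $m=1$, (A2) and $\lambda^*$ are those of \cite{BH23}. The third assumption of that paper, $\limsup_i f(i)/i<\lambda^*$, will not be needed. Finally, let
\[
f_*:=\min_{j\ge m}f(j),\qquad J:=\{j\ge m:f(j)=f_*\},\qquad \nu:=|J|<\infty .
\]

\section{Main results}

Let $\Psi$ denote degree centrality, and let $H_{K,\Psi}(\GG_n)$ be a set of $K$ vertices of largest degree in $\GG_n$, under any rule for breaking ties.

\begin{definition}
For $\ep\in(0,1)$, the \emph{budget} $K_\Psi(\ep)$ is the least $K\ge1$ such that
\[
\liminf_{n\to\infty}\PP\big(v_0\in H_{K,\Psi}(\GG_n)\big)\ge1-\ep .
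\]
\end{definition}

\subsection{The persistent regime}

\begin{theorem}[Linear attachment]\label{linear}
Let $m\ge1$ and $f(i)=i+\beta$ with $\beta\ge0$. Then
\[
K_\Psi(\ep)\asymp\ep^{-\frac{2m+\beta}{m(m+\beta)}},\qquad \ep\in(0,1).
\]
\end{theorem}

\begin{theorem}[General attachment]\label{general}
Let $m\ge1$, and assume (A1) and $\Phi_2(\infty)<\infty$. Put $g(\ep):=\ep^{-1}(\log(e/\ep))^{\nu-1}$. The following hold for $\ep\in(0,1)$.
\begin{itemize}
\item[(i)] Under (A2), $K_\Psi(\ep)\asymp g(\ep)^{\lambda^*/f_*}$.
\item[(ii)] With or without (A2), $c\,\ep^{-1/m}\le K_\Psi(\ep)\le C\,g(\ep)^{2C_f/f_*}$.
\end{itemize}
\end{theorem}

\begin{remark}
These statements contain the corresponding theorems of \cite{BH23}.

(a) In the linear case, the upper bound there has an additional factor $\exp\sqrt{C\log(1/\ep)}$.

(b) For general $f$, the bounds there are, for each $\delta\in(0,1)$,
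\begin{align*}
c\,\ep^{-\lambda^*/f_*}&\le K_\Psi(\ep)\le C_\delta\,\ep^{-\lambda^*/((1-\delta)f_*)}&&(m=1),\\
c\,\ep^{-f_*/(mf(m))}&\le K_\Psi(\ep)\le C_\delta\,\ep^{-2C_f/((1-\delta)f_*)}&&(m>1).
\end{align*}
They follow from (i) and (ii) respectively, since $\ep^{-1}\le g(\ep)\le C_\delta\ep^{-1/(1-\delta)}$ and $f_*\le f(m)$.

(c) For nonlinear $f$ and $m>1$, the correct exponent was left open in \cite{BH23}. Part (i) determines it under (A2).
\end{remark}

\subsection{The non-persistent regime}

Let $m=1$, and let $B_n(v,r)$ be the ball of radius $r$ around $v$ in $\GG_n$. Consider the branching process, started from one individual, in which an individual with $j-1$ children gives birth at rate $f(j)$. Let $h(s)$ be its height at time $s$. As in \cite{BH23}, $c_1$ is any constant such that
\begin{equation}\label{c1}
\PP(h(s)\ge c_1s)\le e^{-s}\qquad\text{for all large }s.
\end{equation}
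The existence of $c_1$ and $\lambda^*$ in the next theorem is checked in Section \ref{nonsec}.

\begin{theorem}\label{nonpersistent}
Let $m=1$, $f(i)\to\infty$, and $f(i)\le C_0i^\alpha$ for some $C_0>0$ and $\alpha\in(0,1/2]$. Put
\[
r_n:=c_1\lambda^*\KK\Big(\frac{\log n}{\lambda^*}\Big),\qquad
b_n:=\exp\Big(\frac{8r_n}{1-\alpha}\log\frac{\log n}{2\lambda^*r_n}\Big).
\]
There are $C\ge1$ and $c>0$ such that, for $n\ge2$ and any choice of a vertex $v_{\max}$ of maximal degree in $\GG_n$,
\[
\PP\big(v_0\in B_n(v_{\max},r_n),\ |B_n(v_{\max},r_n)|\le b_n\big)\ge1-C\exp\Big(-c\,\KK\Big(\frac{\log n}{\lambda^*}\Big)\Big).
\]
In particular, this probability is at least $1-\ep$ once $n\ge\exp\big(\lambda^*\KK^{-1}(c^{-1}\log(C/\ep))\big)$.
\end{theorem}

This is the third theorem of \cite{BH23}, with the same $r_n$ and $b_n$, but without its two continuity assumptions on $\KK$.

\subsection{Outline of proof techniques}\label{outline}

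\begin{enumerate}
\item Section \ref{embed} shows that $v_n$ is born at about time $(\log n)/\lambda^*$. The embedding is that of \cite{AK68,RTV07} for trees and that of \cite{BH23} for $m>1$. The martingale indexed by birth order is Nerman's \cite{Ner81}. Our observation is that it bounds the moments of each discounted birth time in terms of the earlier ones, and that this recursion closes.

\item Sections \ref{mart}--\ref{persec} treat the persistent regime. Like Iyer \cite[Lemma 3.4]{Iye24}, we compare the times at which two vertices reach a given degree, using Doob's inequality. We then count the vertices that catch the root, and separate this count from the delay of the root by Harris' inequality. The lower bound keeps the idea from \cite{BH23} of stalling the root at a degree where $f$ is smallest.

\item Section \ref{nonsec} follows the plan of \cite{BH23}: bound the birth time of $v_{\max}$, then its depth, then the size of a ball. The balance between age and moderate deviations comes from \cite{DM09,BB21}. Those papers partition the possible birth times into many windows. Here all vertices are tested against a single degree, and one Chernoff bound excludes all the late ones.
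\end{enumerate}

\section{Branching process embedding}\label{embed}

Let $E_{i,j}$, for $i\ge0$ and $j\ge m$, be independent exponential variables of mean one. We call $(E_{i,j})_{j\ge m}$ the \emph{clock} of $v_i$. For $k\ge m$, put
\[
S_i(k):=\sum_{j=m}^{k-1}\frac{E_{i,j}}{f(j)},\qquad U_i(k):=\Phi_1(k)-S_i(k).
\]
By (A1), $\Phi_1(\infty)=\infty$ and $S_i(k)\to\infty$ almost surely. The vertex $v_i$ is born at time $T_i$ and \emph{rings} at the times $T_i+S_i(k)$, $k>m$. Here $T_0=T_1=0$, and a new vertex is born at every $m$-th ring:
\begin{equation}\label{Tdef}
T_n:=\inf\big\{t\ge0:\ \#\{(i,k):0\le i<n,\ k>m,\ T_i+S_i(k)\le t\}\ge m(n-1)\big\}.
\end{equation}
For each of the $m$ rings in $(T_{n-1},T_n]$, join $v_n$ to the vertex that rings. A vertex of current degree $d$ rings at rate $f(d)$, so by the memoryless property this constructs $(\GG_n)_{n\ge1}$. For $k\ge m$,
\begin{equation}\label{degree}
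v_i\text{ belongs to $\GG_n$ and has degree at least $k$ there}\iff T_i+S_i(k)\le T_n .
\end{equation}
Induction in \eqref{Tdef} shows that $T_n$ is a non-decreasing function of the clocks of $v_0,\dots,v_{n-1}$. In particular, it is independent of the clock of $v_n$.

The \emph{muted process} is defined in the same way, with the index $i=0$ omitted from \eqref{Tdef}. Its birth times $\bar T_1=0,\bar T_2,\dots$ do not depend on the clock of the root, and $\bar T_n\ge T_n$ by induction.

Let $\psi(x):=x-\log(1+x)$, so that $\EE e^{x(1-E_{i,j})}=e^{\psi(x)}$ for $x>-1$. Then
\begin{equation}\label{mgf}
\log\EE e^{\theta U_i(k)}=\sum_{j=m}^{k-1}\psi\Big(\frac\theta{f(j)}\Big)\le\frac{\theta^2}2\Phi_2(k),\qquad\theta\ge0 .
\end{equation}
Finally, put $A_i(\theta):=\sum_{k>m}e^{-\theta S_i(k)}$. This variable has mean $\hat\mu(\theta)$.

\begin{lemma}\label{moments}
We have $\underline\lambda\le C_f$ and $\hat\mu(2C_f)\le m$. If $\theta>\underline\lambda$, then all moments of $A_i(\theta)$ are finite.
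\end{lemma}

\begin{proof}
If $f(j)=aj+\beta$, the mean ringing rate $y(s)$ of a vertex of age $s$ satisfies $y'=ay$ and $y(0)=am+\beta$. In that case
\begin{equation}\label{affine}
\hat\mu(\theta)=\int_0^\infty e^{-\theta s}y(s)\,ds=\frac{am+\beta}{\theta-a},\qquad\theta>a .
\end{equation}
Since $\hat\mu$ increases with $f$, comparison with $j\mapsto C_fj$ gives the first assertion.

For the second, fix $p\ge1$ and $\theta'\in(\underline\lambda,\theta)$. As $f\to\infty$, we have $\Phi_2(k)=o(\Phi_1(k))$. By \eqref{mgf} and Jensen's inequality,
\[
\|e^{-\theta S_i(k)}\|_p\le e^{-\theta\Phi_1(k)+p\theta^2\Phi_2(k)/2}\le Ce^{-\theta'\Phi_1(k)}\le C\,\EE e^{-\theta'S_i(k)}.
\]
Summing over $k$ gives $\|A_i(\theta)\|_p\le C\hat\mu(\theta')<\infty$.
\end{proof}

The next lemma is the main estimate of the article.

\begin{lemma}\label{birth}
Let $\lambda>\underline\lambda$.
\begin{itemize}
\item[(i)] If $\hat\mu(\lambda)\le m$, then $\|e^{-\lambda T_n}\|_p\le C_p/n$ for all $p\ge1$ and $n\ge1$.
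\item[(ii)] If $\hat\mu(\lambda)=m$, then there are $a,\rho>0$ such that
\begin{equation}\label{fast}
\PP\big(\bar T_n\le\lambda^{-1}\log n+a\big)\ge\rho\qquad\text{for all }n\ge1.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Write $w_i:=e^{-\lambda T_i}$ and $A_i:=A_i(\lambda)$. Give a ring at time $s$ the weight $e^{-\lambda s}$, so that the rings of $v_i$ have total weight $w_iA_i$. Let $F_n$ be the total weight of the rings of $v_0,\dots,v_{n-1}$ that occur after $T_n$.

The $m$ rings in $(T_i,T_{i+1}]$ have total weight between $mw_{i+1}$ and $(m-1)w_i+w_{i+1}$. Subtract these weights, for $1\le i<n$, from $\sum_{i<n}w_iA_i$. Using $w_0=w_1=1$, and discarding the term $w_0A_0$ in the lower bound, we get
\begin{equation}\label{sandwich}
1-w_n+\sum_{i=1}^{n-1}w_i(A_i-m)\ \le\ F_n\ \le\ 2m+\sum_{i=0}^{n-1}w_i(A_i-m).
\end{equation}

(i) We may assume $p\ge2$. Let $\mathcal H_n$ be the history up to time $T_n$. Given $\mathcal H_n$, each of $v_0,\dots,v_{n-1}$ rings again after an exponential time of rate at least $f_*$. Counting only these rings,
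\[
\EE[F_n\mid\mathcal H_n]\ge\frac{f_*}{f_*+\lambda}\,nw_n,\qquad\text{hence}\qquad n\|w_n\|_p\le C\|F_n\|_p .
\]
By \eqref{sandwich}, $0\le F_n\le2m+\sum_{i<n}w_i(A_i-\EE A_i)$. The summands are martingale differences, because $w_i$ depends only on the clocks of $v_0,\dots,v_{i-1}$, and $A_i$ only on that of $v_i$. Put $\sigma_n:=\sum_{i<n}\|w_i\|_p^2\ge1$. Burkholder's inequality and Lemma \ref{moments} give $\|F_n\|_p^2\le C\sigma_n$, and therefore
\[
n^2\|w_n\|_p^2\le C\sigma_n .
\]
This says that $\sigma_{n+1}\le(1+C/n^2)\sigma_n$. So $(\sigma_n)$ is bounded, and the last display proves (i).

(ii) Define $\bar w_i$ and $\bar F_n$ in the same way for the muted process. The lower bound in \eqref{sandwich} does not use the rings of the root, so it holds for these variables too. Taking expectations gives
\[
1\le\EE\bar w_n+\EE\bar F_n .
\]
Choose $\eta\in(0,1)$ with $\theta:=(1-\eta)\lambda>\underline\lambda$. For $s>\bar T_n$ we have $e^{-\lambda s}\le\bar w_n^\eta e^{-\theta s}$, and thus $\bar F_n\le\bar w_n^\eta\sum_{i=1}^{n-1}\bar w_i^{1-\eta}A_i(\theta)$. By (i), $\EE\bar w_i\le\EE w_i\le C/i$. H\"older's inequality, the independence of $\bar w_i$ and $A_i(\theta)$, and Lemma \ref{moments} now give
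\[
\EE\bar F_n\le(\EE\bar w_n)^\eta\sum_{i=1}^{n-1}\Big(\EE\bar w_i\cdot\EE\big[A_i(\theta)^{1/(1-\eta)}\big]\Big)^{1-\eta}\le C\,(n\,\EE\bar w_n)^\eta .
\]
The last two displays imply $\EE[n\bar w_n]\ge c$. Also $\EE[(n\bar w_n)^2]\le C$ by (i). By the Paley--Zygmund inequality, $\PP(n\bar w_n\ge c/2)\ge c^2/(4C)$, which gives \eqref{fast}.
\end{proof}

Part (i) always applies with $\lambda=2C_f$. In particular, $T_n\to\infty$ almost surely.

\section{Martingales tracking degrees}\label{mart}

In Sections \ref{mart}--\ref{persec} we assume $\Phi_2(\infty)<\infty$. Define
\[
Y_i:=\sup_{k\ge m}U_i(k),\qquad X:=\sup_{k\ge m}\big(S_0(k+1)-\Phi_1(k)\big),\qquad\Gamma:=\sum_{j\in J}\frac{E_{0,j}}{f_*}.
\]
Thus $Y_i$ measures how far $v_i$ ever runs ahead of its mean schedule, and $X$ measures how far the root falls behind. The variable $\Gamma$ is the time the root spends at its slowest degrees. Let $q(t):=\PP(\Gamma>t)$. For $t\ge0$ we have $q(t)=e^{-f_*t}\sum_{l=0}^{\nu-1}(f_*t)^l/l!$. Hence $e^{f_*t}q(t)$ is non-decreasing on $\mathbb R$, that is,
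\begin{equation}\label{shift}
q(t-x)\le e^{f_*x}q(t),\qquad t\in\mathbb R,\ x\ge0 .
\end{equation}
Moreover, for fixed $\lambda>0$,
\begin{equation}\label{qK}
q(\lambda^{-1}\log K)\asymp K^{-f_*/\lambda}(\log (eK))^{\nu-1},\qquad K\ge1 .
\end{equation}

\begin{lemma}\label{sup}
For every $\theta>0$, $\EE e^{\theta Y_i}<\infty$. For $t\in\mathbb R$ and $x\ge0$,
\[
\PP(X>t-x)\le Ce^{f_*x}q(t).
\]
\end{lemma}

\begin{proof}
For a martingale $M$, Doob's $L^2$ inequality applied to $e^{\theta M/2}$ gives
\[
\EE e^{\theta\sup_kM_k}\le4\sup_k\EE e^{\theta M_k}.
\]
With \eqref{mgf}, this proves the first claim. For the second, note that $X\le\Gamma+X'$, where
\[
X':=\frac1{f_*}+\sup_{k\ge m}\sum_{m\le j<k,\ j\notin J}\frac{E_{0,j}-1}{f(j)}
\]
is positive and independent of $\Gamma$. The same inequality gives $\EE e^{f_*X'}\le4e\exp\big(\sum_{j\notin J}\psi(-f_*/f(j))\big)$. Each term of this series is finite because $f(j)>f_*$, and the terms are $O(f(j)^{-2})$, so it converges. By \eqref{shift},
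\[
\PP(X>t-x)\le\EE\, q(t-x-X')\le e^{f_*x}q(t)\,\EE e^{f_*X'}.\qedhere
\]
\end{proof}

\section{A common approach for budget bounds}\label{budget}

\subsection{Lower bound}

\begin{lemma}\label{lower}
If \eqref{fast} holds for some $\lambda,a,\rho>0$, then $K_\Psi(\ep)\ge c\,g(\ep)^{\lambda/f_*}$.
\end{lemma}

\begin{proof}
The martingales $U_i$ are bounded in $L^2$, so the i.i.d.\ limits $L_i:=-\lim_kU_i(k)$ exist almost surely. Suppose that $T_i+L_i<L_0$. Since $1/f(k)\to0$, we then have $T_i+S_i(k+1)<S_0(k)$ for all large $k$. The degree of the root tends to infinity, so by \eqref{degree} the degree of $v_i$ is strictly larger than that of $v_0$ in $\GG_n$ for all large $n$.

Write $L_0=\Gamma+L'$, where $L'$ depends only on the $E_{0,j}$ with $j\notin J$. Choose $b>0$ with $2\PP(L_1>b)+\PP(L'<-b)\le\rho/2$. For $K\ge1$, let $\mathcal A$ be the event that
\[
\bar T_{2K}\le\lambda^{-1}\log(2K)+a,\qquad\#\{1\le i\le2K:L_i>b\}\le K,\qquad L'\ge-b .
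\]
By \eqref{fast} and Markov's inequality, $\PP(\mathcal A)\ge\rho/2$. Moreover, $\mathcal A$ is independent of $\Gamma$. If $\mathcal A$ occurs and $\Gamma>\lambda^{-1}\log(2K)+a+2b$, then at least $K$ indices $1\le i\le2K$ satisfy $T_i+L_i\le\bar T_{2K}+b<L_0$. By Fatou's lemma and \eqref{shift},
\[
\liminf_{n\to\infty}\PP\big(v_0\notin H_{K,\Psi}(\GG_n)\big)\ge c\,q(\lambda^{-1}\log K).
\]
If $K=K_\Psi(\ep)$ is finite, \eqref{qK} now gives $K^{f_*/\lambda}\ge c\,\ep^{-1}(\log (eK))^{\nu-1}$. In particular $K^{f_*/\lambda}\ge c/\ep$, so $\log (eK)\ge c\log(e/\ep)$. Substituting this back proves the lemma.
\end{proof}

\subsection{Upper bound}

\begin{lemma}\label{upper}
If $\lambda>\underline\lambda$ and $\hat\mu(\lambda)\le m$, then $K_\Psi(\ep)\le C\,g(\ep)^{\lambda/f_*}$.
\end{lemma}

\begin{proof}
Suppose that in some $\GG_n$ the root has degree $k$ and $v_i$ has degree at least $k$. By \eqref{degree}, $T_i+S_i(k)\le T_n<S_0(k+1)$, and therefore $T_i-Y_i\le X$. Put
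\[
Z(s):=\#\{i\ge1:T_i-Y_i\le s\}.
\]
On the event $\{Z(X)<K\}$, the root thus belongs to $H_{K,\Psi}(\GG_n)$ for every $n$.

Fix $p\ge2$ with $p\lambda>f_*$. If $Z(s)\ge K$, then at least $K/2$ of the indices it counts exceed $K/2$. Since $T_i$ and $Y_i$ are independent, Markov's inequality and Lemmas \ref{birth}(i) and \ref{sup} give
\begin{equation}\label{count}
\PP(Z(s)\ge K)\le\frac2K\sum_{i>K/2}e^{p\lambda s}\,\EE e^{p\lambda Y_i}\,\EE e^{-p\lambda T_i}\le C\Big(\frac{e^{\lambda s}}K\Big)^p .
\end{equation}
The variable $X$ is non-decreasing in the clocks, while $Z(s)$ is non-increasing. Let $t:=\lambda^{-1}\log K$, and split according to whether $X>t$ or $X\in(t-j-1,t-j]$ for an integer $j\ge0$. Harris' inequality, Lemma \ref{sup} and \eqref{count} yield
\begin{align*}
\PP(Z(X)\ge K)&\le\PP(X>t)+\sum_{j\ge0}\PP(X>t-j-1)\,\PP(Z(t-j)\ge K)\\
&\le Cq(t)\Big(1+\sum_{j\ge0}e^{(f_*-p\lambda)j}\Big)\le C\,q(\lambda^{-1}\log K).
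\end{align*}
Take $K=\lceil(Dg(\ep))^{\lambda/f_*}\rceil$ with $D\ge1$. By \eqref{qK}, the last bound is at most $C\ep(\log (eD))^{\nu-1}/D$, with $C$ independent of $D$. This is at most $\ep$ when $D$ is a large constant.
\end{proof}

\section{Persistent regime: Proofs of Theorems \ref{linear} and \ref{general}}\label{persec}

\begin{proof}[Proof of Theorem \ref{general}]
For (i), apply Lemmas \ref{birth}(ii), \ref{lower} and \ref{upper} with $\lambda=\lambda^*$. The upper bound in (ii) is Lemma \ref{upper} with $\lambda=2C_f$, which is allowed by Lemma \ref{moments}.

For the lower bound in (ii), note that the muted process rings at total rate at least $if_*$ between $\bar T_i$ and $\bar T_{i+1}$. So $\bar T_n$ is stochastically dominated by a sum of independent exponentials, $m$ of rate $if_*$ for each $1\le i<n$. This sum has mean at most $(m/f_*)(1+\log n)$ and variance at most $2m/f_*^2$. By Chebyshev's inequality, \eqref{fast} holds with $\lambda=f_*/m$, and Lemma \ref{lower} applies.
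\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Here $\Phi_2(\infty)<\infty$, $f_*=m+\beta$ and $\nu=1$. By \eqref{affine}, (A2) holds with $\lambda^*=2+\beta/m$. Apply Theorem \ref{general}(i).
\end{proof}

\section{Non-persistent regime: Proof of Theorem \ref{nonpersistent}}\label{nonsec}

We now work under the hypotheses of Theorem \ref{nonpersistent}, which imply (A1). For $\theta\in(0,1]$ and $j\le k$, we have $\theta/(\theta+f(j))\ge\theta k^{-\alpha}/(1+C_0)$. Hence
\begin{equation}\label{small}
\hat\mu(\theta)\le\sum_{k\ge1}\exp\Big(-\frac{\theta k^{1-\alpha}}{1+C_0}\Big)\le C\theta^{-1/(1-\alpha)},\qquad\theta\in(0,1].
\end{equation}
So $\underline\lambda=0$, and (A2) holds because $\hat\mu(0+)=\infty$. Throughout this section, $\lambda:=\lambda^*$.

Since $m=1$, every ring is a birth. The families of $v_0$ and $v_1$ are independent copies of the branching process in \eqref{c1}. The muted process has the law of one such copy, and $\bar T_n$ is the time at which it reaches size $n$.

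Let $N_j(s)$ be the number of individuals of generation $j$ born by time $s$ in one copy. The sum of $e^{-\theta\,(\text{birth time})}$ over generation $j$ has mean $\hat\mu(\theta)^j$, by induction on $j$. This gives the bound of Kingman \cite{Kin75},
\begin{equation}\label{gen}
\EE N_j(s)\le e^{\theta s}\hat\mu(\theta)^j,\qquad\theta>0 .
\end{equation}
Taking $\theta>\lambda$ and $j=\lceil c_1s\rceil$ shows that \eqref{c1} holds when $c_1$ is large.

\begin{lemma}\label{tails}
For $n\ge1$ and $x\ge0$, $\ \PP(|T_n-\lambda^{-1}\log n|>x)\le Ce^{-cx}$.
\end{lemma}

\begin{proof}
The lower tail follows from Lemma \ref{birth}(i) and Markov's inequality. For the upper tail, let $D$ be the number of children of $v_0$ at time $x$. It dominates a Poisson variable of mean $f_*x$. These children start independent copies of the branching process, so \eqref{fast} gives
\[
\PP(T_n>x+\lambda^{-1}\log n+a)\le\EE(1-\rho)^D\le e^{-\rho f_*x}.\qedhere
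\]
\end{proof}

Put $t:=\lambda^{-1}\log n$ and $\kappa:=\KK(t)$. Since $\alpha\le1/2$, we have $\Phi_2(\infty)=\infty$, so $\kappa\to\infty$ as $n\to\infty$. The slope of $\KK$ on $[\Phi_1(j),\Phi_1(j+1)]$ is $1/f(j)$, which tends to zero. Therefore
\begin{equation}\label{slope}
\kappa=o(t),\qquad\KK(t+O(\kappa))=\kappa+o(\kappa).
\end{equation}
This is the only regularity of $\KK$ that we need. Call an event \emph{likely} if it fails with probability at most $Ce^{-c\kappa}$. It suffices to check such a bound for large $n$.

\begin{lemma}\label{index}
Fix $u>\lambda/2$. It is likely that every vertex $v_i$ of maximal degree in $\GG_n$ has $i\le e^{\lambda u\kappa}$.
\end{lemma}

\begin{proof}
Fix $\theta\in(\lambda,2u)$, and then $\delta\in(0,\lambda/8)$ so small that
\[
\gamma:=(\theta-\lambda)(u-\theta/2)-5\theta\delta>0 .
\]
Let $k$ be the largest integer with $\Phi_1(k)\le t+(\lambda/2-4\delta)\kappa$, and write $U_i:=U_i(k)$. Since $\psi(x)\sim x^2/2$ as $x\to0$, \eqref{mgf} and \eqref{slope} give, for each fixed $y>0$,
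\begin{equation}\label{gauss}
\log\EE e^{yU_i}\sim y^2\Phi_2(k)/2\sim y^2\kappa/2 .
\end{equation}
By Lemma \ref{tails}, it is likely that $|T_n-t|\le\delta\kappa$. In view of \eqref{degree}, the following two steps then prove the lemma.

\medskip\noindent\textbf{Step 1:} \emph{It is likely that some vertex reaches degree $k$ by time $t-\delta\kappa$.}
We use the usual exponential tilt, with $y:=\lambda-\delta$. By \eqref{gauss},
\begin{align*}
\EE\big[e^{yU_i};\,|U_i-y\kappa|>\delta\kappa\big]
&\le e^{-\delta(y+\delta)\kappa}\,\EE e^{(y+\delta)U_i}+e^{\delta(y-\delta)\kappa}\,\EE e^{(y-\delta)U_i}\\
&=e^{(y^2-\delta^2+o(1))\kappa/2}.
\end{align*}
For large $n$ this is at most half of $\EE e^{yU_i}$. Consequently,
\[
\PP\big(U_i\ge(\lambda-2\delta)\kappa\big)\ge\tfrac12e^{-y(y+\delta)\kappa}\,\EE e^{yU_i}=e^{-(\lambda^2-\delta^2+o(1))\kappa/2}.
\]
Let $\ell:=\lceil e^{\lambda^2\kappa/2}\rceil$. As the $U_i$ are independent, it is likely that $U_i\ge(\lambda-2\delta)\kappa$ for some $i\le\ell$. By Lemma \ref{tails}, it is also likely that $T_\ell\le(\lambda/2+\delta)\kappa$. For such an $i$,
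\[
T_i+S_i(k)\le(\lambda/2+\delta)\kappa+\Phi_1(k)-(\lambda-2\delta)\kappa\le t-\delta\kappa .
\]

\noindent\textbf{Step 2:} \emph{It is likely that no $v_i$ with $i>e^{\lambda u\kappa}$ reaches degree $k$ by time $t+\delta\kappa$.}
By the choice of $k$, we have $t+\delta\kappa-\Phi_1(k)\le(5\delta-\lambda/2)\kappa+1/f_*$. Markov's inequality, the independence of $T_i$ and $U_i$, \eqref{gauss} and Lemma \ref{birth}(i) give
\begin{align*}
\PP\big(T_i+S_i(k)\le t+\delta\kappa\big)&\le Ce^{\theta(5\delta-\lambda/2)\kappa}\,\EE e^{\theta U_i}\,\EE e^{-\theta T_i}\\
&\le i^{-\theta/\lambda}\exp\Big(\big(\theta(\theta-\lambda)/2+5\theta\delta+o(1)\big)\kappa\Big),
\end{align*}
uniformly in $i\ge1$. The sum of $i^{-\theta/\lambda}$ over $i>e^{\lambda u\kappa}$ is at most $Ce^{-(\theta-\lambda)u\kappa}$. So these probabilities add up to at most $e^{-(\gamma+o(1))\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonpersistent}]
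Recall that $r_n=c_1\lambda\kappa$, and let $s:=7\lambda\kappa/8$. By Lemma \ref{index} with $u=3\lambda/4$ and Lemma \ref{tails}, it is likely that $v_{\max}$ is born by time $s$. By \eqref{c1}, it is likely that both families have height less than $c_1s$ at that time. The distance from $v_{\max}$ to $v_0$ is then at most $c_1s+1\le r_n$, for large $n$. In this case
\[
v_0\in B_n(v_{\max},r_n)\subseteq B_n(v_0,2r_n).
\]

By Lemma \ref{tails} and \eqref{slope}, it is likely that $T_n\le2t$. Then $|B_n(v_0,2r_n)|\le V$, where $V$ counts the individuals of generation at most $2r_n$ born by time $2t$ in the two families. Take $\theta:=2r_n/t$. This tends to zero by \eqref{slope}, and $b_n=\theta^{-8r_n/(1-\alpha)}$. For large $n$, \eqref{gen} and \eqref{small} give
\[
\EE V\le2(2r_n+1)\,e^{4r_n}\big(C\theta^{-1/(1-\alpha)}\big)^{2r_n}.
\]
By Markov's inequality, $\PP(V>b_n)\le(C\theta^{6/(1-\alpha)})^{r_n}\le e^{-r_n}$ for large $n$. Hence the event in the theorem is likely, as claimed.
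\end{proof}

\end{document}
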